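# The cost of stable routing in robust network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic routing gives the cheapest capacity allocations in robust network design, but it may reroute much of the traffic after a small change of the demand. Static routing never reroutes, and on directed networks it can be polynomially more expensive. We quantify the trade-off between these extremes. A routing is called *L-stable* if its path flows are an $L$-Lipschitz function of the demand in the Hellinger distance. The 1-stable routings are exactly the static ones. Consider a directed network with $m$ arcs, non-negative costs and at most $R$ admissible paths per commodity. For every uncertainty set and every $L\ge100$, we construct an $L$-stable routing whose cost is within a factor $O(R^{O(1/L^2)}\log^2m)$ of the dynamic optimum. We then give networks that force a factor $\Omega(R^{\Omega(1/L^2)})$, and networks that force a factor $\Omega(\log m/\log L)$. A version of the upper bound for arc flows needs no bound on the number of paths.

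**Keywords:** Robust optimization; Network design; Routing set; Lipschitz continuity; Fair allocation.

## 1 Introduction

In robust network design, capacities are bought before the demand is known, and they must carry every vector of a given uncertainty set. Their cost depends on how freely the routing may react to the demand. Dynamic routing allows any reaction. Static routing, due to Ben-Ameur and Kerivin [8], fixes once and for all how each commodity is split among its paths.

Several routing sets have been proposed in between. Ben-Ameur [7] and Scutellà [23] switch between two templates according to a cover of the uncertainty set. Ben-Ameur and Żotkiewicz [9] send the volume above a threshold along a second template. Ouorou and Vial [19] let the flows be affine in the demand. Poss [20] compares the optimal costs of six such sets, and two of his observations motivate this work. The first is that dynamic routing has an operational defect as well as a computational one, since flows cannot be changed at will. The second is that flexibility comes from the ability to withdraw flow from an arc when a demand rises, which the general volume routing lacks. Together they raise a question about all routing sets at once: how much must the flows move in order to approach the cost of dynamic routing?

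The answer is known when nothing may be rerouted. The worst-case ratio between static and dynamic routing is $\Theta(\log|V|)$ on undirected graphs, see Räcke [22] and Goyal et al. [11]. On directed graphs with commodity set $K$ it is $\Theta(\sqrt{|K|})$, see Azar et al. [5] and Al-Najjar et al. [2]. Semi-oblivious routing [12, 24] fixes the paths, but does not limit how fast the rates on them change. Awerbuch et al. [4] obtain logarithmic congestion with few reroutings, but their flows depend on the past demands, so they do not form a routing in the sense used here. Kumabe and Yoshida [15] study Lipschitz algorithms for spanning trees, shortest paths and matchings, as functions of the edge weights. We know of no earlier bound that relates the cost of a routing to its Lipschitz constant.

In this paper we prove such a bound and show that its exponent has the right order. Section 2 defines stable routings and states the results. Section 3 constructs the routings, and Section 4 proves the lower bounds. We conclude in Section 5.

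## 2 Robust network design

### 2.1 Problem formulation

Let $G=(V,A)$ be a directed graph with $m\ge2$ arcs and unit capacity costs $\kappa\ge0$. Each commodity $k\in K$ has a non-empty set $\mathcal P_k$ of admissible simple paths from its source to its destination. Let $R\ge3$ be an upper bound on every $|\mathcal P_k|$, and let $h$ be the largest number of arcs on an admissible path. The demand vector $d$ ranges over a compact convex set $\mathcal D\subset\mathbb R_+^K$.

A *routing* $\varphi$ assigns to each $d\in\mathcal D$ path flows $\varphi^k_P(d)\ge0$ with $\sum_{P\in\mathcal P_k}\varphi^k_P(d)=d^k$. Its arc flows are $f^k_a(d)=\sum_{P\ni a}\varphi^k_P(d)$. For $x\in\mathbb R_+^A$, the pair $(x,\varphi)$ *supports* $\mathcal D$ if $\sum_kf^k_a(d)\le x_a$ for all $a\in A$ and $d\in\mathcal D$. We say that $x$ supports $\mathcal D$ if such a $\varphi$ exists. For a set $\mathcal F'$ of routings, let
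$$
opt(\mathcal F')=\inf\{\kappa\cdot x\mid (x,\varphi)\text{ supports }\mathcal D\text{ for some }\varphi\in\mathcal F'\}.
$$
The set of all routings is denoted by $\mathcal F$. When every simple path is admissible, $opt(\mathcal F)$ is the dynamic optimum of [20]. By convexity, $x$ supports a polytope as soon as it can carry each of its vertices.

Throughout, $\|\cdot\|$ is the Euclidean norm, and square roots of vectors are taken componentwise. The letters $c$ and $C$ denote positive absolute constants. We often use two elementary facts. For $\lambda,\lambda'\ge0$, unit vectors $v,v'$ and non-zero vectors $g,g'$,
$$
\|\lambda v-\lambda'v'\|^2=(\lambda-\lambda')^2+\lambda\lambda'\|v-v'\|^2, \tag{1}
$$
$$
\left\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\right\|\le\frac{2\|g-g'\|}{\|g\|}. \tag{2}
$$

### 2.2 Routing frameworks

#### 2.2.1 Earlier routing sets

A *template* gives one unit flow to each commodity. Static routings, $\mathcal F^{\tt stat}$, scale a single template by the demand. The six sets compared in [20] are the following.

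- A routing in $\mathcal F^2$ serves each demand vector by one of two templates. In the subset $\mathcal F^{2|}$, a hyperplane decides which one is used.
- A volume routing, $\mathcal F^{\tt V}$, uses one template up to a threshold and another for the excess. In this set and in its variants $\mathcal F^{\tt VS}$ and $\mathcal F^{\tt VG}$, the flow of commodity $k$ depends on $d^k$ only.
- In $\mathcal F^{\tt aff}$, the arc flows are affine functions of $d$.

#### 2.2.2 Stable routings

For $L\ge1$, let $\mathcal F^{\tt stab}(L)$ be the set of routings such that
$$
\big\|\sqrt{\varphi(d)}-\sqrt{\varphi(d')}\big\|\le L\,\big\|\sqrt d-\sqrt{d'}\big\|\qquad\text{for all }d,d'\in\mathcal D. \tag{3}
$$
The distance in (3) is the Hellinger distance. It measures a change in a flow against the square root of that flow, which is the scale on which an aggregate of many independent connections fluctuates. Thus $L$ bounds the amplification of traffic fluctuations by the routing.

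Write $y^k(d)=\varphi^k(d)/d^k$ for the splitting ratios. By (1), condition (3) is equivalent to
$$
\sum_k\sqrt{d^kd'^k}\,\big\|\sqrt{y^k(d)}-\sqrt{y^k(d')}\big\|^2\le(L^2-1)\big\|\sqrt d-\sqrt{d'}\big\|^2 .
$$
In particular, $\mathcal F^{\tt stab}(1)=\mathcal F^{\tt stat}$.

By the Cauchy–Schwarz inequality, (3) also bounds the volume that is moved:
$$
\|\varphi(d)-\varphi(d')\|_1\le L\,\big\|\sqrt d-\sqrt{d'}\big\|\,\big\|\sqrt d+\sqrt{d'}\big\|. \tag{4}
$$
For instance, if no demand changes by more than a fraction $\delta\le1$, then the path flows change by at most $3L\delta$ times the total traffic. Routings in $\mathcal F^{\tt V}$ satisfy the weaker condition (4) with $L=1$, because for them the left-hand side equals $\|d-d'\|_1$.

### 2.3 Contributions of this paper

The upper bounds (a) and (b) hold for every network, every uncertainty set and every $\kappa\ge0$.

**(a)** For $L\ge100$, we have $opt(\mathcal F^{\tt stab}(L))\le C\,R^{C/L^2}\log^2m\cdot opt(\mathcal F)$. For $L\ge3600\ln R$, the factor can be replaced by $C(1+\log m/\log L)^2$.

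**(b)** Whatever the number of paths, a cost of $C\log^2m\cdot opt(\mathcal F)$ is achieved by a routing whose arc flows have Lipschitz constant $C\sqrt{h\log m}$ in the Hellinger distance. A static routing along paths with $h$ arcs has constant $\sqrt h$.

**(c)** For $L\ge1$, some networks force a factor $cR^{c/L^2}$, even under the weaker condition (4). Others force a factor $c\log m/\log(2L)$.

Consider the worst case over networks with at most $m$ arcs and at most $m$ paths per commodity, as $m$ grows. These results locate three thresholds.

| Cost relative to dynamic routing | Necessary and sufficient value of $L$ |
|---|---|
| $m^\varepsilon$, for a small fixed $\varepsilon$ | $\Theta(1/\sqrt\varepsilon)$ |
| polylogarithmic | $\Theta(\sqrt{\log m/\log\log m})$ |
| constant | $m^{\Theta(1)}$ |

With two paths per commodity, each of the six sets of [20] can lose a factor $\Omega(\sqrt m)$, whereas $\mathcal F^{\tt stab}(100)$ never loses more than $O(\log^2m)$. We have not tried to optimize the constants.

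## 3 Optimal costs

### 3.1 Methodology

We fix an allocation $x$ that supports $\mathcal D$ and build a stable routing within a multiple of $x$. A natural attempt is to minimize a strictly convex function over the feasible flows. However, a small commodity with few alternatives can then displace a much larger volume.

We therefore serve the demand in rounds. Each round shares a fresh copy of the capacity fairly and passes the unserved part to the next round. The programs are of the type used for rate control by Kelly et al. [14] and Mo and Walrand [16]. The continuity of a related logarithmic maximizer is exploited by Odell and Schlumprecht [18].

About $\log m$ rounds are needed, so a constant amplification per round would make $L$ polynomial in $m$. The main point is a utility function for which nothing is amplified. The squared change of the input pays for the squared change of the remainder, with coefficient one, and also for the changes made within the round. The model for this inequality is the firm non-expansiveness of Moreau's proximal maps [17].

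We also need to discard small coordinates continuously. For a unit vector $e\in\mathbb R_+^n$, let $\tilde e_i=\max(e_i-\frac1{2\sqrt n},0)$ and $\Theta(e)=\tilde e/\|\tilde e\|$.

**Lemma 1.** *The map $\Theta$ is 4-Lipschitz and satisfies $\Theta(e)\le2e$. If $\Theta(e)_i>0$, then $e_i^2>1/(4n)$.*

*Proof.* We have $\|e-\tilde e\|\le1/2$, so $\|\tilde e\|\ge1/2$. The map $e\mapsto\tilde e$ is 1-Lipschitz. The claims follow from (2) and the definition. □

### 3.2 One round of fair allocation

Fix $\gamma\in(0,1]$ and $\theta\in(0,1/2]$. Each commodity $k$ has a non-empty finite index set $I_k$. Let $\mathcal Z\subset\prod_k\mathbb R_+^{I_k}$ be a compact convex set that contains a strictly positive point. For $z\in\mathcal Z$, define
$$
u_k(z)=\Big(\sum_{i\in I_k}z_{ki}^{1/(1+\gamma)}\Big)^{1+\gamma},\qquad q_{ki}(z)=\Big(\frac{z_{ki}}{u_k(z)}\Big)^{1/(1+\gamma)}.
$$
Then $u_k\ge\sum_iz_{ki}$. When $u_k>0$, the vector $q_k$ is a probability vector and $z_{ki}=u_kq_{ki}^{1+\gamma}$.

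The input of a round is a vector $r\ge0$, which stands for the square root of a demand. For scalars $r,s\ge0$, put
$$
W(r,s)=\frac\theta2\min(r,s)^2+\min(r,s)\max(r-s,0),\qquad U(r,N)=\int_0^NW(r,s)\frac{ds}s .
$$
The round selects a maximizer $z$ of
$$
\max_{z\in\mathcal Z}\ \sum_kU\big(r_k,\sqrt{u_k(z)}\big). \tag{5}
$$
The objective is concave. With $u_k$ and $q_k$ evaluated at $z$, we set
$$
a_k=\min(r_k,\sqrt{u_k}),\qquad b_k=r_k-a_k,\qquad w_k=\frac\theta2a_k^2+a_kb_k .
$$
We call $a$ the *served part* and $b$ the *remainder*. Notice that
$$
\theta r_ka_k/2\le w_k\le r_k^2/2. \tag{6}
$$

If $r_k>0$, then every $z_{ki}$ is positive. Indeed, a step of length $\eta$ towards a strictly positive point loses $O(\eta)$ in each term of (5). If some $z_{ki}$ vanished, the term of $k$ would gain $\Omega(\eta^{1/(1+\gamma)})$, which is larger for small $\eta$.

The partial derivative of the objective in $z_{ki}$ is $w_kq_{ki}/(2z_{ki})$. Let $z'\in\mathcal Z$, with values $u'_k$ and $q'_k$. First-order optimality gives $\sum_kw_k(\sum_iq_{ki}z'_{ki}/z_{ki}-1)\le0$. Moreover,
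$$
\sum_iq_{ki}\frac{z'_{ki}}{z_{ki}}=\frac{u'_k}{u_k}\sum_iq'_{ki}\Big(\frac{q'_{ki}}{q_{ki}}\Big)^\gamma\ge\frac{u'_k}{u_k}\Big(1+\gamma\sum_iq'_{ki}\ln\frac{q'_{ki}}{q_{ki}}\Big).
$$
Let $H_k=\|\sqrt{q_k}-\sqrt{q'_k}\|$. The relative entropy is at least $H_k^2$, so
$$
\sum_{k:\,r_k>0}w_k\Big(\frac{u'_k}{u_k}(1+\gamma H_k^2)-1\Big)\le0\qquad\text{for all }z'\in\mathcal Z. \tag{7}
$$
Here and below, a product with a zero factor is read as zero even if its other factor is undefined.

**Lemma 2.** *For two inputs $r,r'$ and their respective outputs,*
$$
\|b-b'\|^2+\frac12\sum_k(a_k-a'_k)^2\,\frac{r_k+r'_k}{a_k+a'_k}+2\gamma\sum_k\sqrt{w_kw'_k}\,H_k^2\le\|r-r'\|^2 .
$$

*Proof.* If $r_k,r'_k>0$, let $\sigma_k=u'_k/u_k$ and $B_k=w_k(1-\sigma_k)+w'_k(1-1/\sigma_k)$. Otherwise, let $B_k=w_k+w'_k$. Apply (7) to each maximizer, with the other one as the test point, and add the two inequalities. Since $w\sigma+w'/\sigma\ge2\sqrt{ww'}$, we obtain
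$$
2\gamma\sum_k\sqrt{w_kw'_k}\,H_k^2\le\sum_kB_k .
$$
Fix $k$, drop it from the notation, and write $\Delta=a-a'$. It remains to show that
$$
B\le(r-r')^2-(b-b')^2-\frac{\Delta^2}2\cdot\frac{r+r'}{a+a'}. \tag{8}
$$
If $r'=0$, the right-hand side equals $a^2/2+3ab/2$, which is at least $w=B$. The case $r=0$ is symmetric.

Suppose that $r,r'>0$. We bound separately the two parts of $w$ and $w'$. First,
$$
a^2(1-\sigma)+a'^2(1-1/\sigma)\le\Delta^2 .
$$
Next, if $b>0$, then $u=a^2$ and $u'\ge a'^2$, so $\sigma\ge a'^2/a^2$. Therefore
$$
ab(1-\sigma)\le b\,(2\Delta-\Delta^2/a),
$$
and this holds trivially when $b=0$. In the same way, $a'b'(1-1/\sigma)\le b'(-2\Delta-\Delta^2/a')$. Summing these bounds and using $r-r'=\Delta+(b-b')$, we get
$$
B\le\frac{\Delta^2}2+2\Delta(b-b')-\Delta^2\Big(\frac ba+\frac{b'}{a'}\Big)=(r-r')^2-(b-b')^2-\Delta^2\Big(\frac12+\frac ba+\frac{b'}{a'}\Big).
$$
Inequality (8) follows, because $(r+r')/(a+a')\le1+b/a+b'/a'$. □

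The next lemma shows that a round serves most of any demand that is nearly feasible.

**Lemma 3.** *Suppose that some $z'\in\mathcal Z$ satisfies $u_k(z')\ge2(r_k^2-\epsilon_k)$ for all $k$, where $\epsilon\ge0$. Then $\|b\|^2\le\theta\|r\|^2+8\sum_k\epsilon_k$.*

*Proof.* By (7), the terms $w_k(u'_k/u_k-1)$ have a non-positive sum. Call $k$ *small* if $r_k^2\le4\epsilon_k$. By (6), the term of a small commodity is at least $-2\epsilon_k$.

Any other commodity has $u'_k\ge3r_k^2/2$. If $b_k=0$, its term is at least $-\theta r_k^2/2$. If $b_k>0$, then $u_k=a_k^2$, and its term is at least $a_kb_k\cdot r_k^2/(2a_k^2)\ge b_k^2/2$.

Hence the commodities that are not small contribute at most $\theta\|r\|^2+4\sum_k\epsilon_k$ to $\|b\|^2$. The small ones contribute at most $4\sum_k\epsilon_k$. □

### 3.3 Stable path flows

**Theorem 1.** *Let $x$ support $\mathcal D$. Let $\gamma\in(0,1]$, $\theta\in(0,1/2]$ and $T=\lceil2\ln m/\ln(1/\theta)\rceil$. There is a routing $\varphi\in\mathcal F^{\tt stab}(60/\sqrt{\gamma\theta})$ such that $(CT^2R^\gamma x,\varphi)$ supports $\mathcal D$. The rule that defines $\varphi$ depends on $\mathcal D$ only through $x$.*

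*Proof.* **Classes.** Let $P_k\in\mathcal P_k$ be a path whose smallest capacity $\mu_k$ is as large as possible. If $\mu_k=0$, then $d^k=0$ on $\mathcal D$, and we ignore $k$. For $j\in\mathbb Z$, class $j$ consists of the commodities with $m^j\le\mu_k<m^{j+1}$. Each of their paths contains an arc of capacity less than $m^{j+1}$, so their total demand is at most $m^{j+2}$.

We route each class separately. For class $j$, let $\mathcal Z$ be the set of its path flows, of arbitrary values, that respect the capacities $2x$ and avoid the arcs with $x_a<m^{j-1}$. We delete the coordinates that vanish on all of $\mathcal Z$. The paths $P_k$ are not deleted.

**The routing.** Start with $r_0=\sqrt d$, restricted to the class. For $t=0,\dots,T-1$, run a round with input $r_t$. Denote its outputs by $z_t,u_t,q_t,a_t,w_t$, and let $r_{t+1}$ be its remainder. Finally, put $a_T=r_T$.

Take a flow that carries $d$ within $x$. At most $m\cdot m^{j-1}$ units of it use an avoided arc. Doubling the rest of the flow of the class gives a point $z'$ for Lemma 3, with $\sum_k\epsilon_k\le m^j$. This point is valid in every round, because $r_t\le r_0$. Thus
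$$
\|r_T\|^2\le\theta^Tm^{j+2}+16m^j\le17m^j. \tag{9}
$$

From now on, fix a commodity $k$ with $d^k>0$. The symbols $r_t,a_t,w_t,u_t,q_t,z_t$ refer to its components, and $r=r_0$. We have $r_t=\sum_{s\ge t}a_s$. Define vectors indexed by $t=0,\dots,T$:
$$
g_t=r_t\sqrt{a_t},\qquad e=g/\|g\|,\qquad\alpha=\Theta(e).
$$
Let $v_t=\Theta(\sqrt{q_t})$ for $t<T$, and let $v_T$ be the unit vector of the path $P_k$. When $r_t=0$ we have $\alpha_t=0$, and $v_t$ is not needed. The routing is
$$
\varphi^k_P(d)=r^2\sum_{t=0}^T\alpha_t^2\,v_{t,P}^2. \tag{10}
$$
These flows sum to $d^k$, since $\alpha$ and the $v_t$ are unit vectors.

We have $\|g\|^2=\sum_tr_t^2a_t\ge\int_0^rs^2ds=r^3/3$. Hence $e_t^2\le3r_ta_t/r^2$, and Lemma 1 and (6) give
$$
r^2\alpha_t^2\le12r_ta_t,\qquad\text{and}\qquad r^2\alpha_t^2\le24w_t/\theta\quad\text{for }t<T. \tag{11}
$$

**Capacities.** If $\alpha_t>0$, then $\frac1{4(T+1)}<e_t^2\le3a_t/r$, so $r\le12(T+1)a_t$. Together with (11), this gives
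$$
r^2\alpha_t^2\le144(T+1)a_t^2. \tag{12}
$$
Let $t<T$. Lemma 1 gives $v_{t,P}^2\le4(4R)^\gamma q_{t,P}^{1+\gamma}$. Since $a_t^2\le u_t$, the $t$-th term of (10) is at most $576(T+1)(4R)^\gamma z_{t,P}$. The flows $z_t$ of the class respect $2x$, so these $T$ terms fit within $O(T^2R^\gamma)x$.

By (9) and (12), the terms with $t=T$ have total volume $O(T)m^j$ over the class. They use only arcs of capacity at least $m^j$. Therefore the whole class fits within $O(T^2R^\gamma)x$.

Now consider an arc with $m^i\le x_a<m^{i+1}$. The classes $j>i+1$ avoid it. The classes $j\le i-2$ have total demand at most $2m^i\le2x_a$. Only three classes remain, so the total load is $O(T^2R^\gamma)x_a$. Arcs of capacity zero are never used.

**Stability.** Take $d,d'\in\mathcal D$, and let $\delta=\|\sqrt d-\sqrt{d'}\|$. Primes refer to $d'$. For commodity $k$, write $\bar a_t=a_t+a'_t$ and $\bar r_t=r_t+r'_t$, and let
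$$
E_k=\sum_{t=0}^T(a_t-a'_t)^2\frac{\bar r_t}{\bar a_t},\qquad F_k=\sum_{t<T}\sqrt{w_tw'_t}\,\big\|\sqrt{q_t}-\sqrt{q'_t}\big\|^2 .
$$
Indices with $\bar a_t=0$ are omitted here and below. The last term of $E_k$ is $(r_T-r'_T)^2$. Summing Lemma 2 over the rounds and the classes gives
$$
\sum_kE_k\le2\delta^2,\qquad\sum_kF_k\le\frac{\delta^2}{2\gamma}. \tag{13}
$$

Fix $k$. By symmetry we may assume $r\ge r'$. If $r'=0$, its flows are at Hellinger distance $r-r'$, and (14) below is immediate. So assume $r'>0$, and let $S=(r-r')^2+E_k$.

Since $r_t-r'_t=(r-r')-\sum_{s<t}(a_s-a'_s)$, the Cauchy–Schwarz inequality gives
$$
(r_t-r'_t)^2\le2(r-r')^2+2E_k\sum_{s<t}\bar a_s/\bar r_s .
$$
Multiply by $\bar a_t$ and sum over $t$. Using $\sum_{t>s}\bar a_t\le\bar r_s$ and $\sum_t\bar a_t\le2r$, we find $\sum_t\bar a_t(r_t-r'_t)^2\le4rS$. Consequently,
$$
\|g-g'\|^2\le2\sum_tr_t^2\frac{(a_t-a'_t)^2}{\bar a_t}+2\sum_t\bar a_t(r_t-r'_t)^2\le2rE_k+8rS\le10rS .
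$$
By (2), $\|e-e'\|^2\le120S/r^2$. By Lemma 1, $\|\alpha-\alpha'\|^2\le1920S/r^2$.

By (10), $\sqrt{\varphi^k_P(d)}$ is the norm of the vector $(r\alpha_tv_{t,P})_t$. The triangle inequality and two applications of (1) yield
$$
\big\|\sqrt{\varphi^k(d)}-\sqrt{\varphi^k(d')}\big\|^2\le(r-r')^2+rr'\|\alpha-\alpha'\|^2+\sum_{t<T}rr'\alpha_t\alpha'_t\|v_t-v'_t\|^2 .
$$
Let $\Lambda=4$ be the Lipschitz constant of the map $\sqrt{q_t}\mapsto v_t$. With (11), we obtain
$$
\big\|\sqrt{\varphi^k(d)}-\sqrt{\varphi^k(d')}\big\|^2\le(r-r')^2+1920\big((r-r')^2+E_k\big)+\frac{24\Lambda^2}\theta F_k. \tag{14}
$$
By (13), the sum over $k$ is at most $(5761+12\Lambda^2/(\gamma\theta))\delta^2$. Since $\gamma\theta\le1/2$, this is at most $3600\delta^2/(\gamma\theta)$ for any $\Lambda\le7$. □

**Corollary 1.** *Let $\mathcal D$ be an uncertainty set and $\kappa\ge0$.*

1. *If $L\ge100$, then $opt(\mathcal F^{\tt stab}(L))\le C\,R^{7200/L^2}\log^2m\cdot opt(\mathcal F)$.*
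2. *If $L\ge3600\ln R$, then $opt(\mathcal F^{\tt stab}(L))\le C\,(1+\log m/\log L)^2\cdot opt(\mathcal F)$.*

*Proof.* 1: Take $\theta=1/2$ and $\gamma=7200/L^2$. 2: Take $\theta=1/L$ and $\gamma=1/\ln R$. □

### 3.4 Stable arc flows

The routings of [20] are described by their arc flows. In that description, the number of paths plays no role.

**Theorem 2.** *Let $x$ support $\mathcal D$, and let every admissible path have at most $h$ arcs. There is a routing $\varphi$ such that $(C\log^2m\cdot x,\varphi)$ supports $\mathcal D$, and whose arc flows satisfy*
$$
\big\|\sqrt{f(d)}-\sqrt{f(d')}\big\|\le85\sqrt{h\ln(m+1)}\,\big\|\sqrt d-\sqrt{d'}\big\|\qquad\text{for all }d,d'\in\mathcal D.
$$

*Proof.* Represent a path $P$ by the probability vector $\nu_P$ on $A\cup\{*\}$ that has mass $1/h$ on each arc of $P$ and the remaining mass on $*$. A path flow $\varphi^k$ is represented by $\sum_P\varphi^k_P\nu_P$. This vector has the same total mass as $\varphi^k$, and its coordinate $a$ equals $f^k_a/h$.

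Repeat the proof of Theorem 1 with $\theta=1/2$ and $\gamma=1/\ln(m+1)$, replacing $\mathcal Z$ by the set of representations of its elements. In (10), take
$$
v_t=\sqrt{z_t/\|z_t\|_1}\quad(t<T),\qquad v_T=\sqrt{\nu_{P_k}}.
$$
The squared coordinates of each $v_t$ represent a unit path flow. Hence (10) represents a path flow of value $d^k$.

We have $\sum_iq_{t,i}^{1+\gamma}\ge(m+1)^{-\gamma}\ge1/3$. It follows that $u_tv_{t,i}^2\le3z_{t,i}$, which gives the capacity bound $O(T^2)x$. Moreover, $v_t$ is obtained from $\sqrt{q_t}$ by raising each coordinate to the power $1+\gamma$ and normalizing. The first operation is 2-Lipschitz on the unit cube, so (2) gives $\Lambda\le4\sqrt3<7$.

The representations therefore have Lipschitz constant $60\sqrt{2\ln(m+1)}$. Passing to the arc flows multiplies this constant by at most $\sqrt h$. □

## 4 Lower bounds

In all the networks of this section, every path from a source to its destination is admissible.

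### 4.1 The six earlier sets can lose a factor $\Omega(\sqrt m)$ with two paths per commodity

The following instance is essentially that of Azar et al. [5]. There are $N\ge4$ disjoint arcs of cost 1, called hubs. Each pair $\{i,j\}$ of hubs defines a commodity. Arcs of cost 0 join its source to the tails of these two hubs, and their heads to its destination. Thus $m\le2N^2$.

Let $d_i$ be the vector with demand 1 on the pairs that contain $i$, and 0 elsewhere. Let $\mathcal D$ be the convex hull of the $d_i$, the unit vectors and the origin. Under $d_i$ we can send each pair $\{i,j\}$ through hub $j$, so $opt(\mathcal F)\le N$.

Suppose that $J$ is a set of hubs such that each pair $\{i,j\}\subset J$ has the same flow under $d_i$ and $d_j$. Then $\sum_{i\in J}x_i\ge\binom{|J|}2$. For static routing and the three volume sets, all hubs form such a set. For $\mathcal F^2$ and $\mathcal F^{2|}$, one template serves at least $N/2$ of the $d_i$, which gives $|J|\ge N/2$. Finally, Poss and Raack [21, Proposition 8] show that $opt(\mathcal F^{\tt aff})=opt(\mathcal F^{\tt stat})$ whenever the polytope $\mathcal D$ contains the origin and a positive multiple of each unit vector.

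All six costs are therefore at least $\frac{N-2}8\,opt(\mathcal F)$.

### 4.2 From resource systems to networks

A *resource system* has resources $1,\dots,H$ of cost 1, and a set of *types*. Each type has its own *options*, and each option uses a subset of the resources. Routings, costs and conditions (3) and (4) are defined as before, with types, options and resources in the roles of commodities, paths and arcs.

If we merely joined the resources of each option by arcs, new paths would appear. We prevent this with vectors in convex position, as in Hesse [13] and Coppersmith and Elkin [10].

**Lemma 4.** *Consider a resource system with $H$ resources, $M$ options in total and a given uncertainty set. There are an integer $p$ and an acyclic network with $O(H^3M^5)$ arcs, in which each type has $p^2$ commodities whose paths correspond to its options. The optimal cost in the network is $p^2$ times that of the system. This holds for dynamic routing, under (3), and under (4).*

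*Proof.* Number the options $o=0,\dots,M-1$. Let $\pi_o=(o,o^2)$ and $p=(H+1)M^2$. Create nodes $[i,g,o]$ for $0\le i\le H+1$ and $g\in\mathbb Z_p^2$. For each resource $i$ and each $g$, create a separate arc $(i,g)$ of cost 1. All other arcs have cost 0.

For $0\le i\le H$, we link $[i,g,o]$ to $[i+1,g+\pi_o,o]$. If $o$ uses resource $i$, the link is a path of three arcs whose middle arc is $(i,g)$. Otherwise, and always for $i=0$, it is a single arc.

For each type and each $g$, create a commodity whose demand equals that of the type. For every option $o$ of the type, join its source to $[0,g,o]$, and join $[H+1,g+(H+1)\pi_o,o]$ to its destination.

Consider a path of this commodity. Let $o_0=o_1,o_2,\dots,o_{H+1}=o$ be the labels of its nodes. Then $\sum_{i\ge1}\pi_{o_i}\equiv(H+1)\pi_o\pmod p$. All coordinates on both sides lie in $[0,p)$, so equality holds over the integers. Hence $\sum_{i\ge1}(o_i-o)^2=0$. The paths of the commodity thus correspond to its options, and option $o$ meets resource $i$ in the arc $(i,g+i\pi_o)$.

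A solution of the system can be copied for every $g$, which multiplies its cost by $p^2$. Conversely, a solution in the network can be averaged over $g$, which divides its cost by $p^2$. Both operations preserve (3) and (4), since $(\sqrt s-\sqrt{s'})^2$ and $|s-s'|$ are jointly convex in $(s,s')$. □

### 4.3 The exponent $1/L^2$ cannot be improved

**Theorem 3.** *Let $L\ge1$ and $R=2^n$ with $n\ge2$. There is an acyclic network with $O(R^{13})$ arcs and $R$ paths per commodity, together with a polytope $\mathcal D$, in which every routing that satisfies (4) costs at least*
$$
\tfrac18R^{1/(5000L^2)}\,opt(\mathcal F).
$$

*Proof.* By Lemma 4, it is enough to describe a resource system with $H=R$ and $M=R^2$. Let $\varepsilon=1/(12L)$ and $\beta=\exp(-\varepsilon^2n/32)$.

The types $s$, the options $o$ of each type and the resources $z$ are all indexed by $\{-1,1\}^n$. Option $o$ of type $s$ uses resource $z$ if and only if
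$$
s\cdot z\ge3\varepsilon n/4\qquad\text{and}\qquad o\cdot z\le n/2 .
$$
For each $z$, let $d_z$ be the demand with $d_z^s=\prod_{j=1}^n\frac{1+\varepsilon z_js_j}2$. It is a probability distribution on the types. Let $\mathcal D$ be the convex hull of the $d_z$.

Under $d_{z'}$, let every type use the option $o=z'$. Resource $z$ is then used only if $z'\cdot z\le n/2$. In that case $s\cdot z$ has mean at most $\varepsilon n/2$, so the load is at most $\beta$ by Hoeffding's inequality. Thus $opt(\mathcal F)\le\beta R$.

Now let $\varphi$ satisfy (4). Draw $z$ uniformly, and then draw $(s,o)$ from the probability distribution $\varphi(d_z)$. We follow Assouad's method [3]. If $z$ and $z'$ differ in one coordinate, then
$$
\big\|\sqrt{d_z}-\sqrt{d_{z'}}\big\|^2=2-2\sqrt{1-\varepsilon^2}\le2\varepsilon^2 .
$$
By (4), $\|\varphi(d_z)-\varphi(d_{z'})\|_1\le3L\varepsilon=1/4$. Pairing the vectors $z$ that differ only in coordinate $j$ shows that $\mathbb E[o_jz_j]\le1/8$. Markov's inequality, applied to $n+o\cdot z$, gives $\Pr[o\cdot z>n/2]\le3/4$. Hoeffding's inequality gives $\Pr[s\cdot z<3\varepsilon n/4]\le\beta$.

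The load of resource $z$ under $d_z$ is therefore at least $1/4-\beta$ on average, and the cost is at least $(1/4-\beta)R$. If $\beta\le1/8$, this is at least $opt(\mathcal F)/(8\beta)$. If $\beta>1/8$, that bound holds trivially. Finally, $1/\beta\ge R^{1/(5000L^2)}$. □

In the network of Lemma 4, each path has at least $h/3$ arcs that belong to no other admissible path. Arc flows with Lipschitz constant $L\sqrt h$ thus give path flows with constant $\sqrt3L$. Hence the factor $\sqrt{\ln(m+1)}$ in Theorem 2 cannot be replaced by $o(\sqrt{\log m/\log\log m})$, at any polylogarithmic cost.

### 4.4 A logarithmic factor remains for larger $L$

The next example adapts the halving argument of Azar et al. [6] for online assignment. Small volumes play the role of late arrivals.

**Theorem 4.** *Let $L\ge1$ and let $n\ge1$ be an integer. There is an acyclic network with $(2L)^{O(n)}$ arcs and at most $2^n$ paths per commodity, together with a polytope $\mathcal D$, such that $opt(\mathcal F^{\tt stab}(L))\ge\frac{2n}9\,opt(\mathcal F)$.*

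*Proof.* We again use Lemma 4. Let $B=\lceil16L^2\rceil$. A resource is a pair $(i,\ell)$, where $i\in\{1,\dots,B^n\}$ is a position and $\ell\in\{0,1\}^n$ is a lane.

For $0\le j<n$, cut the positions into intervals of length $B^j$. A type of *level* $j$ consists of such an interval $I$ and a word in $\{0,1\}^j$. It has one option for each lane $\ell$ that starts with this word, and this option uses the resources $I\times\{\ell\}$.

For $z\in\{0,1\}^n$ and $0\le t\le n$, define a demand $d_{z,t}$. A type of level $j\le t$ whose word is a prefix of $z$ has demand $2^{n-j-1}$. All other types have demand 0. This vector depends only on the first $t$ bits of $z$. Let $\mathcal D$ be the convex hull of the $d_{z,t}$.

Level $j$ can be spread over the $2^{n-j-1}$ lanes that first differ from $z$ in bit $j+1$. Unit capacities therefore suffice, and $opt(\mathcal F)\le(2B)^n$.

Let $(x,\varphi)$ support $\mathcal D$ with $\varphi\in\mathcal F^{\tt stab}(L)$, and draw $z$ uniformly. Put $Q_t=(2B)^{n-t}/2$, which for $t<n$ is the total demand of level $t$ when it is present. Fix a level $j$. For $t\ge j$, let $Y_t$ be the expected flow of level $j$, under $d_{z,t}$, on the lanes that agree with $z$ in the first $t$ bits. Then $Y_j=Q_j$.

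Restricting this flow to the lanes that also agree in bit $t+1$ halves its expectation. Moreover, $\|\sqrt{d_{z,t+1}}-\sqrt{d_{z,t}}\|^2\le Q_{t+1}$. By (3) and Minkowski's inequality,
$$
\sqrt{Y_{t+1}}\ge\sqrt{Y_t/2}-L\sqrt{Q_{t+1}} .
$$
Multiply by $2^{(t+1)/2}$ and sum over $t=j,\dots,n-1$. Since $2^tQ_t=2^{n-1}B^{n-t}$ and $\sqrt B\ge4L$, we obtain
$$
\sqrt{2^nY_n}\ge\sqrt{2^{n-1}B^{n-j}}\Big(1-L\sum_{i\ge1}B^{-i/2}\Big)\ge\frac23\sqrt{2^{n-1}B^{n-j}} .
$$
Thus $Y_n\ge\frac29B^{n-j}$. Each unit of this flow uses $B^j$ resources of lane $z$. Adding the $n$ levels gives $\mathbb E\sum_ix_{(i,z)}\ge\frac{2n}9B^n$. The left-hand side is $2^{-n}$ times the cost of $x$. □

**Corollary 2.** *Let $m\ge3$ and $L\ge100$. Let $\rho(m,L)$ be the worst ratio $opt(\mathcal F^{\tt stab}(L))/opt(\mathcal F)$ over instances with at most $m$ arcs, at most $m$ admissible paths per commodity and non-negative costs. Then*
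$$
c\,\max\Big\{m^{c/L^2},\ \frac{\log m}{\log L}\Big\}\le\rho(m,L)\le C\,m^{C/L^2}\log^2m .
$$
*If $L\ge3600\ln m$, then also $\rho(m,L)\le C(1+\log m/\log L)^2$.*

*Proof.* The upper bounds are those of Corollary 1. For the lower bounds, take the largest $n$ in Theorems 3 and 4 that respects the size limits. If there is none, the corresponding bound is at most 1 for a suitable $c$. □

## 5 Concluding remarks

On directed networks with polynomially many paths per commodity, the polynomial gap between static and dynamic routing can be reduced with little rerouting. The exponent of the worst-case gap falls like $1/L^2$. A polylogarithmic cost is reached when $L$ has order $\sqrt{\log m/\log\log m}$, whereas a constant cost requires $L$ to be polynomial in $m$.

The routing of Theorem 1 is evaluated by solving $O(\log m)$ concave programs per class. It needs the capacities but not the uncertainty set, so it also gives a congestion guarantee in an existing network. It does not provide an approximation algorithm for choosing the capacities, a problem that remains hard [1, 2].

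Two questions are left open. For large $L$, our bounds are $\log m/\log L$ and its square, and we do not know which one is correct. We also do not know whether Theorem 1 has an analogue in which the $\ell_1$ distance replaces the Hellinger distance on both sides of (3).
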